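# Optimization Flow Control with On-line Measurement under Arbitrary Work-Conserving Service

Claude

*Autonomous unpublished manuscript*

## Abstract

Low proposed a form of optimization flow control in which each link prices bandwidth in proportion to its backlog, and stated that it maximizes total utility under a fairness condition on the service discipline. We show that this statement fails on a five-link round robin network, for every step size in the stated range. We then prove a stronger conclusion, without the fairness condition, for a different but equally local rule: a link raises its price in proportion to its backlog and lowers it in proportion to its idle capacity.

The setting is a discrete-time fluid model with smooth, strongly concave utilities and bounded delays. If the first gain is large enough and the second small enough, rates and prices converge geometrically to optimal values and backlogs to zero, under every work-conserving discipline. We assume that the network drains when all sources send at their minimum rates, which is necessary. We also assume a generic condition on the capacities, which a local shaper at each source removes. The gains may depend on a bound on the initial backlog, unless the paths with positive minimum rates form no cycle. With no delays, zero minimum rates and nonbinding peak rates, we give explicit polynomial gains.

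## 1 Introduction

Optimization flow control (OFC) treats congestion control as a distributed computation of the rates that maximize total utility [5, 7]. In the dual algorithm of Low and Lapsley [7], each source reacts to the sum of the link prices on its path. Each link moves its price according to the gap between its capacity and the total rate of its sources. This paper asks whether the optimum can be reached when links are not told those rates.

A link observes only traffic that has passed through upstream buffers, which may hold data back or release it in bursts. Low [6] proposed that a link ignore this distortion and post a fixed multiple of its backlog (Algorithm A2). Theorem 2 of [6] states that all limit points are then optimal. It assumes that there are no delays and that service obeys a fairness condition, C3, which excludes first-in-first-out (FIFO) service.

Our first result is that this theorem is false (Theorem 1), so an improvement must change the algorithm. We use the rule

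$$\text{new price}=[\,\text{old price}+\kappa\cdot\text{backlog}-\gamma\cdot\text{idle capacity}\,]^+,$$

with constant gains and the same source algorithm. For large $\kappa$ and small $\gamma$, our main result (Theorem 2) goes beyond the statement in [6] in three ways.

- Condition C3 is dropped. FIFO, priorities and even adversarial work-conserving service are covered.
- Constant propagation delays and bounded, time-varying feedback delays are allowed.
- The whole sequence converges at a geometric rate, and the backlogs tend to zero.

Three comments on scope are in order. First, the network must drain when all sources send at their minimum rates. No flow control can do without this (Proposition 1). It holds if the minimum rates are strictly feasible and the paths with positive minimum rates form no cycle. In that case, which includes every topology with zero minimum rates, one pair of gains serves all initial states. Otherwise our gains depend on a bound on the initial backlog. Second, Theorem 2 excludes finitely many values of each capacity. This restriction disappears if each source enforces its peak rate with a local buffer (Corollary 1). Third, the gains in Theorem 2 are not practical, since the proof uses compactness and constants at least exponential in the number of links. Theorem 3 gives explicit polynomial gains when there are no delays, minimum rates are zero and peak rates do not bind.

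Earlier convergence results mostly avoid the distortion. Linear convergence of dual gradient methods [8, 9] uses exact source rates. So does Paganini's global stability theorem [10] for Random Exponential Marking (REM) [3]. Our rule is a variant of REM, from which we take the idea of integrating the backlog into the price. Wu, Yan and Kuang [14] also drive prices by backlog and idle bandwidth, but a central server collects upstream per-path measurements and thereby recovers the source rates. Yu and Neely [15] obtain vanishing utility gaps with bounded queues, and Wang and Shroff [13] obtain linear convergence. Both control the service of per-destination queues and exchange state between neighbors. Rai, Singh and Modiano [11] do allow upstream thinning, and prove convergence to a neighborhood for a feasibility problem whose optimal prices are zero.

Andrews and Slivkins [2] showed that a TCP-like control can oscillate once congestion is governed by the traffic that actually arrives. Theorem 1 is a result of the same kind for Algorithm A2. Fast increases combined with slow decreases appear in the safe dual method of Turan and Alizadeh [12], which uses exact loads and diminishing steps and has $O(\sqrt T)$ regret over $T$ slots. Our passage from descent to a geometric rate follows the error bound method of Luo and Tseng [8]. We know of no earlier proof of geometric convergence from a link's own aggregate measurements under arbitrary work-conserving service.

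Section 2 sets up the model and gives the counterexample. Section 3 presents the new algorithm and the main theorem. Section 4 derives explicit gains and removes the condition on the capacities.

## 2 Model and backlog pricing

### 2.1 Model

We follow the notation of [6]. There is a set $L$ of links with capacities $c_l>0$ and a set $S$ of sources; $L$ also denotes the number of links. Source $s$ sends along a path $L(s)$ of distinct links at a rate in $I_s=[m_s,M_s]$, where $0\le m_s<M_s<\infty$. Let $S(l)\ne\emptyset$ be the set of sources using $l$, and put

$$m^l=\sum_{s\in S(l)}m_s,\qquad \overline L=\max_s|L(s)|,\qquad \overline S=\max_l|S(l)|.$$

The utilities satisfy the following conditions.

**C1:** $U_s$ is twice continuously differentiable on $I_s$.

**C2:** $-U_s''\ge 1/\overline\alpha>0$ on $I_s$.

In [6] the utilities are also increasing, which together with C2 forces $M_s<\infty$. We do not need monotonicity. By compactness, $-U_s''\le1/\underline\alpha$ for some $0<\underline\alpha\le\overline\alpha$.

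With $p^s=\sum_{l\in L(s)}p_l$, the primal and dual problems are

$$\mathbf P:\quad\max_{x_s\in I_s}\ \sum_sU_s(x_s)\quad\text{subject to}\quad\sum_{s\in S(l)}x_s\le c_l,\quad l\in L,$$

$$\mathbf D:\quad\min_{p\ge0}\ D(p)=\sum_s\max_{x_s\in I_s}\big(U_s(x_s)-p^sx_s\big)+\sum_lp_lc_l .$$

Let $X_s(q)$ be the maximizer of $U_s(x)-qx$ over $I_s$. This function is nonincreasing and $\overline\alpha$-Lipschitz. Its slope is at most $-\underline\alpha$ wherever $m_s<X_s<M_s$, and it equals $m_s$ for $q\ge\overline p:=\max\{1,\max_sU_s'(m_s)\}$.

The function $D$ is convex and $\nabla D=-e$, where

$$e_l(p)=\sum_{s\in S(l)}X_s(p^s)-c_l$$

is the excess demand. With $K=\overline\alpha\,\overline S$,

$$e_l(q)\le e_l(p)+K\,\|[p-q]^+\|_1. \tag{1}$$

Suppose $m^l<c_l$ for all $l$. Since $D(p)\ge\sum_sU_s(m_s)+\sum_lp_l(c_l-m^l)$, the level sets of $D$ in $\{p\ge0\}$ are compact. The minimum $D^*$ equals the primal optimum, and every minimizer $p^*$ yields the unique optimal rates $x_s^*=X_s(p^{*s})$.

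Let $x_{ls}(t)\ge0$ and $y_{ls}(t)\ge0$ be the input and output of source $s$ at link $l$ in slot $t$. For now, the input at the first link is the source rate $x_s(t)$, and the input at each later link is the output of the preceding one. Buffers are unlimited, and

$$b_{ls}(t+1)=b_{ls}(t)+x_{ls}(t)-y_{ls}(t)\ge0. \tag{2}$$

Put $b_l=\sum_sb_{ls}$ and $B=\sum_lb_l$. Service is *work conserving* if the idle capacity $z_l(t)=c_l-\sum_sy_{ls}(t)$ satisfies

$$z_l(t)\ge0,\qquad z_l(t)\,b_l(t+1)=0. \tag{3}$$

This is equivalent to the aggregate buffer equation (9) of [6].

### 2.2 Algorithm A2

Algorithm A2 sets $p_l(t)=\gamma b_l(t)$ and $x_s(t)=X_s(p^s(t))$, with the timing used in the proof in [6]. That paper imposes the following condition.

**C3:** Each increment $b_{ls}(t+1)-b_{ls}(t)$ is a nonnegative multiple of $b_l(t+1)-b_l(t)$.

It states that under C1–C3 every limit point is optimal when $0<\gamma<1/(\overline\alpha\overline L\,\overline S)$. The proof of its Lemma 3 bounds $\sum_l\pi_l^2-2\sum_{l<l'}|\pi_l||\pi_{l'}|$ below by $\|\pi\|_1^2$, although this expression is negative at $\pi=(1,1,1)$. The gap cannot be closed.

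**Theorem 1.** *There is an acyclic network with five links, increasing utilities satisfying C1–C2, and $\overline\alpha\overline L\,\overline S=60$, with the following property. For every $0<\gamma<1/19$, the trajectory of A2 from empty buffers under round robin service satisfies C3, is bounded, and has a limit point with $x\ne x^*$.*

**Proof.** Take $c=(4,4,16,16,16)$ and six sources:

| source | path | $I_s$ | $U_s'(x)$ | $x_s^*$ |
|---|---|---|---|---|
| $0$ | $(1,2,3,4,5)$ | $[0,2]$ | $(16-x)/3$ | $1$ |
| $i=1,2$ | $(i,3,4,5)$ | $[0,5]$ | $7-x$ | $3$ |
| $j=3,4,5$ | $(j)$ | $[0,10]$ | $10-x$ | $9$ |

Unit prices produce the rates in the last column. These fill every link, so they are optimal.

Fluid round robin serves in full any source whose available data is at most $c_l/|S(l)|$. This share is $2$ at links 1 and 2, and $4$ at the other links. Hence only source $l$ is ever queued at link $l$, and C3 holds.

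By symmetry $p_1=p_2=u$ and $p_3=p_4=p_5=v$ at all times. With $y=y_{11}(t)$, the next values are

$$u'=[u+\gamma(x_0+x_1-4)]^+,\qquad v'=[v+\gamma(x_0+2y+x_3-16)]^+.$$

Here $y\le4-x_0$, with equality if $u'>0$. The increments are bounded, $u$ falls when $u\ge7$, and $v$ falls when $v\ge10$. So the trajectory is bounded.

Let $\xi=(u-1,v-1)$. Whenever $u',v'>0$,

$$\xi'=\xi+\gamma\big((x_0-1)+(x_1-3),\ (x_3-9)-(x_0-1)\big). \tag{4}$$

The deviations $|x_0-1|$, $|x_1-3|$ and $|x_3-9|$ are at most $15\|\xi\|_\infty$, $4\|\xi\|_\infty$ and $\|\xi\|_\infty$. Thus $\xi'=0$ implies $\|\xi\|_\infty\le19\gamma\|\xi\|_\infty$, and so $\xi=0$. Since $\xi(0)\ne0$, the sequence $\xi(t)$ never vanishes.

Near $0$, (4) reads $\xi'=(I+\gamma J)\xi$ with

$$J=\begin{pmatrix}-7&-12\\6&8\end{pmatrix}.$$

This matrix has trace $1$ and determinant $16$. Both eigenvalues of $I+\gamma J$ therefore have squared modulus $1+\gamma+16\gamma^2>1$, and $\xi(t)\not\to0$. But $x_3(t)\to9$ and $x_1(t)\to3$ would force $\xi(t)\to0$. Hence $x(t)\not\to x^*$. ∎

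The mechanism is simple. One extra unit from source 0 adds a unit of backlog at each of links 1 and 2. It also displaces two units bound for links 3, 4 and 5, so each of those loses a unit of backlog. Source 0 thus lowers its own path price by sending more.

## 3 OFC with arbitrary service

### 3.1 Model

We now add delays. Let the integer $f_{ls}\ge0$ be the propagation delay from source $s$ to link $l$, nondecreasing along the path. Then

$$x_{ls}(t)=\begin{cases}x_s(t-f_{ls})&\text{if $l$ is the first link of $s$,}\\ y_{ks}(t-f_{ls}+f_{ks})&\text{if $k$ immediately precedes $l$.}\end{cases} \tag{5}$$

An *evolution* is any solution of (2), (3) and (5) for $t\ge0$ with $x_s(t)\in I_s$. Initial backlogs are arbitrary, as are the values $x_s(t)\in[0,M_s]$ and $y_{ls}(t)\in[0,c_l]$ for $t<0$. Nothing else is assumed about how a link divides its capacity.

At time $t$, source $s$ knows the price of link $l$ with an integer delay $r_{ls}(t)\ge0$. We assume $f_{ks}+r_{ls}(t)\le\tau$ for all $k,l\in L(s)$ and all $t$, and we put $h=\tau+1$.

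### 3.2 Algorithm A4

We continue the numbering of algorithms and conditions in [6].

**Algorithm A4: OFC with backlog and idle capacity**

*Link $l$, at the end of slot $t$, posts the price*

$$p_l(t+1)=[\,p_l(t)+\kappa\,b_l(t+1)-\gamma\,z_l(t)\,]^+.$$

*Source $s$, in slot $t$, sends at rate*

$$x_s(t)=X_s\Big(\sum_{l\in L(s)}p_l\big(t-r_{ls}(t)\big)\Big).$$

A *trajectory* is an evolution driven by these rules from arbitrary nonnegative prices at times $t\le0$. It *converges geometrically* if, for some dual optimal $p^*$ and some $\theta<1$,

$$\|x(t)-x^*\|+\|p(t)-p^*\|+B(t)=O(\theta^t).$$

We use the following conditions on the network.

**C4:** $m^l<c_l$ for all $l$, and $B(t)\to0$ in every evolution with $x(t)=m$ for all $t\ge0$.

**C4′:** $m^l<c_l$ for all $l$, and the links can be numbered so that every source with $m_s>0$ visits them in increasing order.

**C5:** No capacity $c_l$ equals a sum $\sum_{s\in S(l)}\zeta_s$ with each $\zeta_s\in\{m_s,M_s\}$.

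Condition C4′ holds on every topology when $m=0$. The second half of C4 is stated because cyclic networks can be unstable below capacity under work-conserving service; see [1] for packet examples.

**Theorem 2.** *Assume C1, C2, C5 and delays bounded by $\tau$.*

*(a) Assume C4. For every $B_0$ there is a $\kappa_0$, and for every $\kappa\ge\kappa_0$ a $\gamma_0>0$, such that for $0<\gamma\le\gamma_0$ every trajectory of A4 with $B(0)\le B_0$ converges geometrically.*

*(b) Condition C4′ implies C4. Under C4′, the constants $\kappa_0$ and $\gamma_0$ can be chosen so that the conclusion holds for all initial states.*

The proof separates two effects. Price reductions are approximate gradient steps, with an error controlled by the backlog (Lemmas 1–3). Price increases keep the backlog within a constant multiple of the recent reductions (Lemmas 4–6).

Let $d_l(t)=\min\{p_l(t),\gamma z_l(t)\}$ be the reduction at link $l$. By (3),

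$$\pi(t):=p(t+1)-p(t)=\kappa\,b(t+1)-d(t),\qquad p(t+1)\ge\kappa\,b(t+1). \tag{6}$$

Put

$$\delta(t)=\|d(t)\|_1\le\gamma\|c\|_1,\qquad \Delta[t,t')=\sum_{t\le j<t'}\delta(j).$$

Write $k\preceq_sl$ if $k$ equals or precedes $l$ on the path of $s$. The *offered excess* and the *queued work* for link $l$ are

$$a_l(t)=\sum_{s\in S(l)}x_s(t-f_{ls})-c_l,\qquad w_l(t)=\sum_{s\in S(l)}\sum_{k\preceq_sl}b_{ks}(t-f_{ls}+f_{ks}).$$

**Lemma 1.** *In every evolution, for $t\ge\tau$,*

$$w_l(t+1)=w_l(t)+a_l(t)+z_l(t),\qquad b_l(t)\le w_l(t)\le\sum_{j=0}^{\tau}B(t-j), \tag{7}$$

$$b_l(t+1)\le[w_l(t)+a_l(t)]^+. \tag{8}$$

**Proof.** Fix $s$, and add (2) over $k\preceq_sl$ at the times $t-f_{ls}+f_{ks}$. By (5), the increments telescope to $x_s(t-f_{ls})-y_{ls}(t)$. Summing over $s$ gives the identity in (7). The bounds in (7) hold because each pair $(k,s)$ occurs at most once in $w_l(t)$, at a time in $[t-\tau,t]$, and the terms with $k=l$ sum to $b_l(t)$. If $b_l(t+1)>0$ then $z_l(t)=0$, which gives (8). ∎

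**Lemma 2.** *On every trajectory, for $0\le t'\le t-\tau$,*

$$e_l(p(t))-K\Delta[t-\tau,t)\ \le\ a_l(t)\ \le\ e_l(p(t'))+K\Delta[t',t), \tag{9}$$

$$|a_l(t)-e_l(p(t))|\le K\sum_{j=t-\tau}^{t-1}\|\pi(j)\|_1. \tag{10}$$

**Proof.** We have $x_s(t-f_{ls})=X_s(q)$, where $q=\sum_{k\in L(s)}p_k(t_k)$ and each $t_k\in[t-\tau,t]$. By (6),

$$p^s(t')-\Delta[t',t)\le q\le p^s(t)+\Delta[t-\tau,t).$$

Also $|q-p^s(t)|\le\sum_{j=t-\tau}^{t-1}\|\pi(j)\|_1$. Apply the monotonicity and Lipschitz continuity of $X_s$, and sum over $S(l)$. ∎

The bounds (9) do not involve $\kappa$, which is what will allow us to take $\kappa$ large. The next lemma reduces convergence to a bound on the backlog.

**Lemma 3.** *Assume C1, C2 and $m^l<c_l$ for all $l$. Let $\kappa\ge1/K$, $H\ge K$ and $\frac12\le\rho<1$. Suppose that along a trajectory there is a sequence $Y$ with*

$$B(t)\le Y(t),\qquad Y(t+1)=\rho Y(t)+H\delta(t)\qquad(t\ge0). \tag{11}$$

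*Then the trajectory converges geometrically, provided*

$$0<\gamma\le\frac{(1-\rho)^2}{2^{\tau+7}LK\kappa^2H^2}. \tag{12}$$

**Proof.** Fix $t\ge\tau$ and write $Y_+=Y(t+1)$. By (11) and (6),

$$Y(t+1-i)\le2^iY_+,\qquad\|\pi(j)\|_1\le(\kappa+1/H)\,Y(j+1)\le2\kappa Y(j+1).$$

Let $\nu(t)=\nabla D(p(t))-z(t)$. By (7),

$$\nu_l(t)=\big(a_l(t)-e_l(p(t))\big)-\big(w_l(t+1)-w_l(t)\big).$$

By (10), the first bracket is at most $2^{\tau+2}K\kappa Y_+$ in absolute value. By (7), both values of $w_l$ lie in $[0,2^{\tau+2}Y_+]$. Hence

$$\|\nu(t)\|_\infty\le2^{\tau+3}K\kappa Y_+. \tag{13}$$

Put $\psi(t)=z(t)^Td(t)$. By (3) and (6), $z(t)^T\pi(t)=-\psi(t)$. Since $d_l\le\gamma z_l$, the Cauchy–Schwarz inequality gives $\delta(t)^2\le\gamma L\psi(t)$. By (1), $\nabla D$ is $K$-Lipschitz from $\ell_1$ to $\ell_\infty$. So, with $C=2^{\tau+5}K\kappa^2$,

$$D(p(t+1))-D(p(t))\le-\psi(t)+\|\nu(t)\|_\infty\|\pi(t)\|_1+\tfrac K2\|\pi(t)\|_1^2\le-\psi(t)+CY_+^2 .$$

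Define

$$V(t)=D(p(t))-D^*+\frac{2C\rho}{1-\rho}\,Y(t)^2 .$$

Convexity of the square gives $Y_+^2\le\rho Y(t)^2+H^2\delta(t)^2/(1-\rho)$. Therefore

$$
\begin{aligned}
V(t+1)-V(t)&\le-\psi(t)-CY_+^2+\frac{2C}{1-\rho}\big(Y_+^2-\rho Y(t)^2\big)\\
&\le-\psi(t)-CY_+^2+\frac{2CH^2\gamma L}{(1-\rho)^2}\,\psi(t)\\
&\le-\tfrac12\psi(t)-CY_+^2,
\end{aligned}\tag{14}
$$

where the last step is (12). In particular, $p(t)$ stays in a compact level set of $D$.

Now apply Lemma 8 of the Appendix with $z=z(t)$. Since $\psi(t)\ge\min\{1,\gamma\}\sum_lz_l(t)\min\{p_l(t),z_l(t)\}$, that lemma and (13) bound $D(p(t))-D^*$ by a constant times $\psi(t)+Y_+^2$. Also $Y(t)\le2Y_+$. By (14), there is thus a constant $C'>1$ with

$$V(t)\le C'\big(V(t)-V(t+1)\big)\qquad(t\ge\tau).$$

So $V$ decays geometrically, and with it $Y$, $B$ and $\|\pi\|_1$. Hence $p(t)$ converges geometrically to some $p^*$, and $D(p^*)=D^*$. The rates follow because $X_s$ is Lipschitz and the delays are bounded. ∎

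It remains to establish (11). Under C5, let $\sigma>0$ be the least distance between a capacity $c_l$ and one of the sums listed for it in C5. Let $\mathbf 1_l$ be the $l$th unit vector. If $|e_l(p)|<\sigma$, some source of $l$ is strictly between its rate limits. The nonincreasing Lipschitz function $\eta\mapsto e_l(p+\eta\mathbf 1_l)$ therefore has slope at most $-\underline\alpha$ at almost every point where its value lies in $(-\sigma,\sigma)$. Consequently

$$e_l(p)<\sigma,\ \eta\ge0\quad\Longrightarrow\quad e_l(p+\eta\mathbf 1_l)\le\max\{-\sigma,\ e_l(p)-\underline\alpha\eta\}. \tag{15}$$

Define

$$T=3h(L+1),\qquad\Lambda=L(h+1),\qquad G=h\Lambda^T,$$

$$Q(t)=\max_{t-2\tau\le j\le t}B(j),\qquad E(t,i)=hQ(t)+K\Delta[t-2h,t+i).$$

A small backlog can grow as it moves from link to link. The next lemma shows that each link it hits acquires enough spare capacity to absorb later bursts.

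**Lemma 4.** *Assume C1 and C2, and let $t\ge2h$.*

*(a) For $0\le i\le T$ and $t-2\tau\le j\le t+i$, we have $B(j)\le\Lambda^iE(t,i)$.*

*(b) Assume also C5, $\kappa\ge2hLG(G+2)/\underline\alpha$ and $(G+1)E(t,T)\le\sigma$. Then*

$$Q(t+T)\le\tfrac12Q(t)+2GK\,\Delta[t-2h,t+T). \tag{16}$$

**Proof.** (a) Write $E=E(t,i)$. By (7), $a_l(t-h)\le w_l(t-\tau)\le hQ(t)$. The left half of (9) then gives

$$e_l(p(t-h))\le hQ(t)+K\Delta[t-2h,t-h).$$

By (1), (6) and the right half of (9),

$$e_l(p(j))\le E,\qquad a_l(j)\le E\qquad(t\le j\le t+i). \tag{17}$$

We have $B\le E$ on $[t-2\tau,t]$. If $B\le\Lambda^nE$ on $[t-2\tau,t+n]$ with $n<i$, then (7), (8) and (17) give

$$B(t+n+1)\le L(h\Lambda^nE+E)\le\Lambda^{n+1}E.$$

Induction proves (a).

(b) Write $E=E(t,T)$. By (a) and (7), $w_l\le GE$ on $[t,t+T]$. Call link $l$ *heavy* at time $j\in(t,t+T]$ if $b_l(j)>E/(2hLG)$.

Suppose $l$ is heavy at $j$. Then $\underline\alpha\kappa b_l(j)\ge(G+2)E$. By (17), $e_l(p(j-1))\le E<\sigma$. By (6), $p(j)\ge p(j-1)+\kappa b_l(j)\mathbf 1_l-d(j-1)$. So (15) and (1) yield

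$$e_l(p(j))\le-(G+1)E+K\delta(j-1).$$

For $j+\tau\le n<t+T$, it follows from (9) that

$$a_l(n)\le-(G+1)E+K\Delta[j-1,n)\le-GE.$$

By (8), $b_l(n+1)=0$. Hence the heavy times of each link lie in one block of $h$ consecutive times.

Deleting these blocks from $(t,t+T]$ leaves at least $T-Lh$ times in at most $L+1$ runs. One run has length at least $2h$. Its last time $t'$ satisfies $Q(t')\le E/(2hG)$. Apply (a) at $t'$ with $i=t+T-t'$, and write $\Delta=\Delta[t-2h,t+T)$. This gives

$$Q(t+T)\le GQ(t')+GK\Delta\le\frac E{2h}+GK\Delta\le\tfrac12Q(t)+2GK\Delta.\qquad∎$$

Lemma 4 needs a small backlog to begin with, and C4 supplies one.

**Lemma 5.** *Assume C1, C2 and C4. Given $B_0$, $\epsilon>0$ and an integer $n$, there is a $\kappa_1$ with the following property. If $\kappa\ge\kappa_1$ and $0<\gamma\le1$, every trajectory with $B(0)\le B_0$ has $B\le\epsilon$ at $n$ consecutive times.*

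**Proof.** Otherwise there are trajectories $i=1,2,\dots$ with $\kappa^{(i)}\to\infty$ and no such run. At each fixed time, their rates and backlogs are bounded uniformly in $i$. Pass to a diagonal subsequence along which all these quantities converge. The constraints (2), (3) and (5) are closed, so the limit is an evolution.

Let $L'$ be the set of links for which, in the limit, $b_l(t_l)>0$ at some time $t_l\ge1$. For $l\in L'$ and each fixed $t\ge t_l$, (6) gives

$$p_l^{(i)}(t)\ge\kappa^{(i)}b_l^{(i)}(t_l)-c_l(t-t_l)\to\infty.$$

So in the limit every source that meets $L'$ sends at its minimum rate from some time on.

Any other source meets only buffers that are empty at all times $t\ge1$. Its outputs for $t>\tau$ are therefore $y_{ls}(t)=x_s(t-f_{ls})\ge m_s$. Replace all its rates by $m_s$. This changes no backlog, and it increases $z_l$ only at empty links.

After a shift of the time origin we thus have an evolution with $x=m$ and the same backlogs. By C4, the limit has $B<\epsilon$ at $n$ consecutive times. So does trajectory $i$ for large $i$, a contradiction. ∎

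**Lemma 6.** *Assume C1, C2 and C4′. Then C4 holds. Moreover, there is a $B_0$, independent of the gains and the initial state, such that $\limsup_tB(t)<B_0$ on every trajectory with $\kappa\ge1/\underline\alpha$.*

**Proof.** We treat together (i) an evolution with $x=m$, and (ii) a trajectory with $\kappa\ge1/\underline\alpha$. Constants depend only on the network and $\tau$. In case (ii), (6) gives $b_l(t)\le\underline\alpha\,p_l(t)$ for $t\ge1$.

First consider a source with $m_s=0$. Suppose $x_s(t)=0$ for all large $t$. Its cumulative input and output at each link are nondecreasing and bounded, so $b_{ls}(t)$ converges. If the limit were positive, then $z_l=0$ eventually, and in case (ii) $p_l\to\infty$. In both cases $a_l=m^l-c_l<0$ eventually, and (7) would give $w_l\to-\infty$. Hence $b_{ls}(t)\to0$.

Otherwise we are in case (ii), and $x_s(t)>0$ for arbitrarily large $t$. At such a time $t>\tau$, every link of $s$ had price below $\overline p$, and hence backlog below $\underline\alpha\overline p$, at some time in $[t-\tau,t]$. Inputs per slot are bounded by a constant. So the data of $s$ that is queued or in flight at time $t+1$ is bounded by a constant. This amount cannot grow until $s$ sends again.

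Thus the backlog of the sources with $m_s=0$ has upper limit zero in case (i), and at most a constant in case (ii).

Next fix a link $l$. Put $\beta=0$ in case (i) and $\beta=\underline\alpha\overline p+hc_l$ in case (ii). Let $t>\tau$ and $b_l(t+1)>\beta$. Then $z_l(t)=0$ and $a_l(t)=m^l-c_l$. In case (ii) this holds because $b_l$ falls by at most $c_l$ per slot, so that $p_l\ge\overline p$ throughout $[t-\tau,t]$. By (7), for all $t>\tau$,

$$w_l(t+1)\le\max\big\{w_l(t)-(c_l-m^l),\ \ \beta+w_l(t+1)-b_l(t+1)\big\}.$$

Hence

$$\limsup b_l\le\limsup w_l\le\beta+\limsup(w_l-b_l).$$

By C4′, $w_l-b_l$ consists of backlog at lower-numbered links and backlog of sources with $m_s=0$. Induction on $l$ proves both claims. ∎

**Proof of Theorem 2.** (a) Put

$$\epsilon=\frac{\sigma}{2h(G+1)},\qquad\rho=(3/4)^{1/T},\qquad H=12GK.$$

Take $\kappa_1$ from Lemma 5 with $n=2T$, and let

$$\kappa_0=\max\{\kappa_1,\ 2hLG(G+2)/\underline\alpha\}.$$

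Given $\kappa\ge\kappa_0$, let $\gamma_0$ be the least of $1$, $\epsilon/(8GKT\|c\|_1)$ and the bound in (12).

For $\gamma\le\gamma_0$ we have $2GK\Delta[t-2h,t+T)\le\epsilon/2$. So if $t\ge2h$ and $Q(t)\le\epsilon$, then $E(t,T)\le2h\epsilon$, (16) applies, and $Q(t+T)\le\epsilon$. Lemma 5 gives a $t_0\ge T$ with $Q\le\epsilon$ on $[t_0,t_0+T)$. By induction, (16) holds for all $t\ge t_0$.

Define $Y$ by the recursion in (11). Choose $Y(0)$ so large that $Y(t)\ge\max_{j<t_0+T}B(j)$ for all $t<t_0+T$. The recursion gives

$$Y(t+T)\ge\tfrac34Y(t),\qquad Y(t+T)\ge H\rho^{2T}\Delta[t-2h,t+T)\ge\tfrac H2\Delta[t-2h,t+T).$$

If $t\ge t_0$ and $Q(t)\le Y(t)$, then (16) yields

$$Q(t+T)\le\Big(\frac23+\frac{4GK}H\Big)Y(t+T)=Y(t+T).$$

Thus $B\le Y$ at all times, and Lemma 3 applies.

(b) Use (a) with the $B_0$ of Lemma 6, noting that $\kappa_0\ge1/\underline\alpha$. Every trajectory reaches $B\le B_0$, and a trajectory shifted in time is again a trajectory. ∎

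The drain condition cannot be weakened, whatever the algorithm.

**Proposition 1.** *Suppose C4 fails. For any rule that chooses $x_s(t)\in I_s$ from the past, there is an evolution obeying the rule in which $B(t)\not\to0$.*

**Proof.** Under *proportional service*, a link sends as much as it can and divides its output in proportion to the data available from each source. Such service exists in every slot, for any nonnegative capacities. Indeed, the outputs are a continuous function of the upstream outputs, and Brouwer's theorem gives a fixed point.

If $m^l\ge c_l$ for some $l$, use proportional service with $b_l(0)>\tau c_l$. By (7), $w_l$ is positive and nondecreasing from time $\tau$ on, so $B\not\to0$.

Otherwise some evolution with $x=m$ has $B\not\to0$. Serve the first $m_s$ units that each source sends per slot exactly as in that evolution. Serve the remainder proportionally, from the capacity left idle. The result is work conserving, and its backlog is at least that of the given evolution. ∎

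## 4 OFC with nonbinding rate limits

### 4.1 Explicit gains

We return to the delay-free model of [6], with zero minimum rates and with peak rates that exceed the path capacities. Neither C4 nor C5 needs to be assumed. Let

$$\omega=\min\Big\{\min_lc_l,\ \min_s\big(M_s-\min_{l\in L(s)}c_l\big)\Big\}.$$

**Theorem 3.** *Assume C1, C2, $\tau=0$, $m=0$ and $\omega>0$. If $\kappa\ge2/\underline\alpha$ and*

$$0<\gamma<\min\left\{\frac{\omega}{K\overline L(\overline L+1)\|c\|_1},\ \frac1{512\,LK^3\kappa^2\,\overline L^2(\overline L+1)^2}\right\}, \tag{18}$$

*then every trajectory of A4 converges geometrically, on any topology and from any initial state.*

In this setting a one-step contraction replaces Lemma 4. Put $\rho=\overline L/(\overline L+1)$ and

$$W_s(t)=\sum_{l\in L(s)}b_{ls}(t),\qquad N_l(t)=\Big[\sum_{s\in S(l)}\big(x_s(t)+W_s(t)\big)-c_l\Big]^+,\qquad N=\sum_lN_l.$$

By (8), $b_l(t+1)\le N_l(t)$.

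**Lemma 7.** *Under the hypotheses of Theorem 3, if $N(t)<\omega$ then*

$$N(t+1)\le\rho N(t)+K\overline L\,\delta(t).$$

**Proof.** Put

$$b^s=\sum_{l\in L(s)}b_l(t+1)\ge W_s(t+1),\qquad x_s'=[x_s(t)-2b^s]^+.$$

For each $l\in L(s)$ we have $x_s(t)\le c_l+N(t)$, so $x_s(t)<M_s$. The slope bounds on $X_s$ and (6) then give

$$x_s(t+1)\le x_s'+\overline\alpha\sum_{l\in L(s)}d_l(t).$$

Hence $N(t+1)\le F+K\overline L\delta(t)$, where

$$F=\sum_lF_l,\qquad F_l=\Big[\sum_{s\in S(l)}\big(x_s'+W_s(t+1)\big)-c_l\Big]^+.$$

We bound $F$ in two ways. First, $y_{ls}(t)\ge[x_s(t)-W_s(t+1)]^+\ge x_s'$, so $\sum_{s\in S(l)}x_s'\le c_l$. Therefore $F\le\overline LB(t+1)$.

Second, we claim that $F_l\le N_l(t)-b_l(t+1)$. A source $s\in S(l)$ with $x_s'=0$ contributes $W_s(t+1)\le x_s(t)+W_s(t)$ to the sum in $F_l$. One with $x_s'>0$ contributes at most $x_s(t)-b^s\le x_s(t)-b_l(t+1)$. This proves the claim if some source is of the second kind. If none is, the sum is at most $B(t+1)\le N(t)<c_l$, so $F_l=0$ and the claim again holds.

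Thus $F\le N(t)-B(t+1)\le N(t)-F/\overline L$, that is, $F\le\rho N(t)$. ∎

**Proof of Theorem 3.** By Lemma 6, $B_{\max}=\sup_tB(t)$ is finite. While $p_l\ge\overline p$, no source of $l$ sends. By (7), $w_l$ is then nonincreasing, and it falls by $c_l$ in each slot in which $p_l$ rises. Each such period therefore contains at most $B_{\max}/c_l$ rises, each of size at most $\kappa B_{\max}$. So the prices are bounded, and summing (6) gives

$$\limsup_{t\to\infty}\frac1t\sum_{j=1}^tB(j)\le\frac{\gamma\|c\|_1}\kappa .$$

By (7), $a_l(t)\le w_l(t+1)\le\sum_{s\in S(l)}W_s(t+1)$. Hence $N(t)\le\overline L\,(B(t)+B(t+1))$. Since $2/\kappa\le K$, (18) gives

$$\liminf_tN(t)\le K\overline L\gamma\|c\|_1<(1-\rho)\omega .$$

In particular $N(t_0)<\omega$ for some $t_0$. Also $K\overline L\delta(t)<(1-\rho)\omega$ for all $t$. By induction, $N(t)<\omega$ and the inequality of Lemma 7 hold for all $t\ge t_0$.

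Let $H=2K\overline L$, and define $Y$ by the recursion in (11). Choose $Y(0)$ so large that $Y\ge\max\{B,2N\}$ up to time $t_0$. Then $Y\ge2N$ at all times, so

$$B(t+1)\le N(t)\le\tfrac12Y(t)\le Y(t+1).$$

The second bound in (18) implies (12), and Lemma 3 applies. ∎

### 4.2 Shaping at the source

Condition C5 excludes a link that is exactly filled by sources sitting at their rate limits, which need not react to a small price increase. The sources can prevent this locally.

Fix $M'$ larger than every $c_l$ and every $M_s$. Extend $U_s$ to $[m_s,M']$, keeping $U_s''$ constant beyond $M_s$. A *shaped source* passes its traffic through a private work-conserving buffer of capacity $M_s$ per slot. It prices this buffer by the link rule of A4, adds that price to its path price, and computes its demand from the extended utility. It sends no control information to the links.

**Corollary 1.** *With shaped sources, Theorem 2 holds without C5, and Theorem 3 holds without the condition $\omega>0$. The constants and the total backlog are those of the network enlarged by the private buffers. The rate entering the real network lies in $[m_s,M_s]$ in every slot.*

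**Proof.** Shaped sources run A4 on the enlarged network, which satisfies C1–C2 and has the same optimal rates. In that network $\omega>0$. Each sum in C5 either contains a term $M'$ and exceeds the capacity, or consists of minimum rates and falls below it. So C5 holds.

Condition C4′ is inherited by numbering the private buffers first. Condition C4 is inherited because a private buffer fed at rate $m_s<M_s$ empties in finite time and then outputs $m_s$. The theorems therefore apply to the enlarged network.

The output of a private buffer lies in $[m_s,M_s]$. It differs from the input by a backlog increment, so it converges geometrically to $x_s^*$. The limit of the private price is a multiplier for the constraint $x_s\le M_s$. Hence the limits of the real link prices satisfy the optimality conditions of the original problem. ∎

## 5 Conclusion

Pricing in proportion to backlog can fail to maximize utility, even under round robin service. Pricing by accumulated backlog and idle capacity succeeds under every work-conserving discipline, with bounded delays and at a geometric rate. This requires suitable gains, the necessary condition that the network drains at minimum rates, and either generic capacities or shaped sources.

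We have not determined whether polynomial gains suffice in the presence of delays, or whether C5 can be dropped for unshaped sources. It also remains open whether C4 alone allows gains that are independent of the initial backlog.

## Appendix: An error bound for $D$

The following bound is of the type studied in [8]. We prove the form that we need. We use Hoffman's theorem [4]: for a nonempty polyhedron $\{p:Ap\le g\}$, the distance from any $p$ to it is at most a constant times $\|[Ap-g]^+\|_2$.

**Lemma 8.** *Assume C1, C2 and $m^l<c_l$ for all $l$. For every bounded set of nonnegative price vectors there is a constant $C$ such that, for all $p$ in the set and all $z\ge0$,*

$$D(p)-D^*\le C\Big(\sum_lz_l\min\{p_l,z_l\}+\|\nabla D(p)-z\|_2^2\Big).$$

**Proof.** Define

$$\Phi_s(q)=\max_{x\in I_s}\big(U_s(x)-qx\big)-U_s(x_s^*)+qx_s^*,\qquad g_l=c_l-\sum_{s\in S(l)}x_s^*.$$

Both are nonnegative, and

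$$D(p)-D^*=\sum_s\Phi_s(p^s)+\sum_lg_lp_l .$$

The function $\Phi_s$ is convex, has derivative $x_s^*-X_s(q)$, and vanishes exactly on the nonempty closed interval $J_s=\{q:X_s(q)=x_s^*\}$. So the dual optimal set is the polyhedron

$$P^*=\{p\ge0:\ p^s\in J_s\text{ for all }s,\ \ p_l=0\text{ whenever }g_l>0\}.$$

If $q$ lies at distance $\eta>0$ to the right of $J_s$, then $x_s^*>m_s$ and $\Phi_s'(q)\ge\min\{\underline\alpha\eta,\ x_s^*-m_s\}$. If it lies to the left, then $x_s^*<M_s$ and $-\Phi_s'(q)\ge\min\{\underline\alpha\eta,\ M_s-x_s^*\}$. On bounded sets, $\Phi_s(q)$ is therefore at least a positive multiple of $\operatorname{dist}(q,J_s)^2$. Likewise, if $g_l>0$ then $g_lp_l$ is at least a positive multiple of $p_l^2$. Hoffman's theorem now gives a $\mu>0$ such that, on the given set,

$$D(p)-D^*\ge\mu R^2,\qquad R=\operatorname{dist}(p,P^*).$$

Let $p^*\in P^*$ be nearest to $p$. Put $\nu=\nabla D(p)-z$ and $\phi=\sum_lz_l\min\{p_l,z_l\}$. The links with $p_l\le z_l$ contribute at most $\phi$ to $z^T(p-p^*)$. The others contribute at most $\sqrt\phi\,R$, by the Cauchy–Schwarz inequality. By convexity,

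$$
\begin{aligned}
D(p)-D^*&\le(z+\nu)^T(p-p^*)\le\phi+\big(\sqrt\phi+\|\nu\|_2\big)R\\
&\le\phi+\frac{\phi+\|\nu\|_2^2}{\mu}+\frac\mu2R^2 .
\end{aligned}
$$

The last term is at most $\frac12(D(p)-D^*)$, so the claim holds with $C=2+2/\mu$. ∎
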